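# The reconstruction error of kernel-based functional principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how well a new, unsmoothed trajectory is reconstructed from the first $k$ kernel-based principal components of $n$ curves. The kernel is Gaussian, with bandwidth $h\le 1$. The process is Gaussian, stationary or with stationary increments, and has a positive spectral density asymptotic to a multiple of $|\xi|^{-\alpha}$, $1<\alpha<4$. We show that the mean error is asymptotically equal to that of the population components, uniformly in $1\le k\le n$, if and only if $nh\to\infty$ and $nh^2\to0$. For $k=n$ we find the limiting ratio of the two errors in every bandwidth regime. For Brownian motion it falls from $\pi^2/4$ (no smoothing) to $1$, and then rises only to $\pi^2/8$.

*MSC:* primary 62H25; 62G07; secondary 47B35

*Keywords:* Functional principal components; Kernel methods; Reconstruction error; Bandwidth; Wiener–Hopf determinants

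## 1. Introduction

Principal components are often used to represent curves by a few coordinates. The justification is geometric: among all spaces of dimension $k$, the span of the first $k$ population components minimizes the mean squared distance to a trajectory.

Boente and Fraiman (2000) estimate the components by convolving each curve with a kernel before computing the empirical covariance. They show that consistency requires no relation between the sample size $n$ and the bandwidth $h\to0$. For small enough bandwidths, they also show that a fixed component has the limit law found by Dauxois et al. (1982) without smoothing. Accordingly, the benefits of smoothing fully observed curves have been sought in second-order terms (Pezzulli and Silverman, 1993; Silverman, 1996).

A sample provides $n$ components, however, and it is natural to ask for which bandwidths *all* the spaces they generate inherit the geometric optimality. As far as we know, this question has not been considered.

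For unsmoothed components, Reiß and Wahl (2020) and Milbradt and Wahl (2020) bound the reconstruction error by a multiple of the optimal one, when $k$ is at most a small multiple of $n$. Dinh et al. (2026) expand the excess error for bounded $k$. Dereziński et al. (2020) approximate the mean projection on the span of the sample by a resolvent; see also Cheng and Montanari (2024). Their theorem needs an effective rank larger than $n$, but their formula already yields our constant for $h=0$. In numerical analysis, Boullé and Townsend (2022) use smooth random test vectors and obtain upper bounds on the error. None of these works gives the exact effect of smoothing.

In this paper we show that the effect is of first order. We use the Gaussian kernel with $h\le1$, and Gaussian processes, stationary or with stationary increments, whose spectral density decays like $|\xi|^{-\alpha}$, $1<\alpha<4$ (Assumption A below). The kernel-based spaces attain the optimal error, with constant one and uniformly in $k\le n$, exactly when $1/n\ll h\ll 1/\sqrt n$. No estimator that stays in the span of the raw curves can do this. For Brownian motion and $k=n$, the ratio of the mean error to the optimal one has the following limits.

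| $nh\to0$ | $nh\to b$ | $nh\to\infty,\ nh^2\to0$ | $nh^2\to c$ | $nh^2\to\infty$ |
|:-:|:-:|:-:|:-:|:-:|
| $\pi^2/4$ | $A_2(b)$, decreasing | $1$ | $B_2(c)$, increasing | $\pi^2/8$ |

The function $B_2$ is given by elliptic integrals. The last column shows that even a fixed bandwidth, for which the estimators need not be consistent, halves the error of ordinary principal components.

Section 2 fixes the notation. In Section 3 the estimated spaces are compared with the eigenspaces of the smoothing operator. The main results are derived in Section 4.

## 2. Notation and background

Let $(\cdot,\cdot)$ and $|\cdot|$ be the inner product and norm of $L^2(0,1)$, complexified when needed. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\mathscr F}$ for the Hilbert–Schmidt norm. Put $e_\xi(t)=e^{i\xi t}$ and $\hat U(\xi)=\int U e_{-\xi}$. Constants $C$ do not depend on $n,k,h$. A quantity is *negligible* if it is $O(k^{-r})$ for every $r$.

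**Assumption A.** $X$ is a zero mean Gaussian process on $[0,1]$ with continuous trajectories and covariance operator
$$\Gamma=\frac1{2\pi}\int f(\xi)\,x_\xi\otimes x_\xi\,d\xi,\qquad x_\xi=e_\xi-\delta,\quad \delta\in\{0,1\}.\tag{1}$$
The function $f$ is even, continuous and positive for $\xi\ne0$, and bounded away from zero near the origin. Moreover $\int_{-1}^1|\xi|^{2\delta}f<\infty$, and $f(\xi)\sim\sigma^2|\xi|^{-\alpha}$ at infinity for some $\alpha>1$.

This assumption is in force throughout, and by scaling we take $\sigma=1$. The case $\delta=0$ includes the Ornstein–Uhlenbeck and Matérn processes. The case $\delta=1$ includes Brownian motion ($\alpha=2$) and every fractional Brownian motion ($1<\alpha<3$).

Widom (1963) proved that a bounded nonnegative Fourier multiplier asymptotic to $|\xi|^{-\alpha}$, compressed to $L^2(0,1)$, has eigenvalues asymptotic to $(\pi j)^{-\alpha}$. Our $X$ differs from the stationary process with density $f1_{\{|\xi|>1\}}$ by a process with finite second moment in every Sobolev norm. So, by Ky Fan's inequality, the eigenvalues of $\Gamma$ satisfy
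$$\lambda_j\sim(\pi j)^{-\alpha},\qquad R_k:=\sum_{j>k}\lambda_j\sim\frac{\pi^{-\alpha}k^{1-\alpha}}{\alpha-1}.\tag{2}$$
The same splitting of (1) shows that $\Gamma^{1/2}$ maps $L^2(0,1)$ boundedly into $H^{\alpha/2}(0,1)$.

Let $K$ be the standard normal density and $K_h=h^{-1}K(\cdot/h)$. Following Boente and Fraiman (2000), $Sx$ is obtained by extending $x$ by its end values, convolving with $K_h$, and restricting to $[0,1]$. We allow $0\le h\le1$, with $S=I$ when $h=0$. Let $\Gamma_h$ be the covariance operator of $SX$, with eigenvalues $\lambda_{jh}$. For independent copies $X_i$ of $X$, put $\Gamma_{nh}=n^{-1}\sum_{i=1}^n SX_i\otimes SX_i$.

For $k\le n$, let $Q=Q_{kh}$ be the projection on the orthogonal complement of the first $k$ eigenfunctions of $\Gamma_{nh}$. For a new trajectory $X$, independent of the sample, define
$$L_{nk}(h)=\frac{E|Q_{kh}X|^2}{R_k}=\frac{E\operatorname{tr}(\Gamma Q_{kh})}{R_k}\ \ge 1 .$$

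We need a description of the range of $\Gamma_h^{1/2}$. If $U\in C_c^\infty(\mathbb R)$ and $\delta U(0)=0$, then $U=(2\pi)^{-1}\int\hat U(\xi)x_\xi\,d\xi$. By (1) and the Cauchy–Schwarz inequality,
$$SU=\Gamma_h^{1/2}y\ \text{ for some $y$ with }\ |y|^2\le\|U\|_f^2:=\frac1{2\pi}\int\frac{|\hat U|^2}{f}\le C\|U\|^2_{H^{\alpha/2}}.\tag{3}$$
Fix $\chi_0\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$. Then $\|\chi_0x_\xi\|^2_{H^{\alpha/2}}$ is $O(|\xi|^{2\delta})$ for $|\xi|\le1$ and $O(|\xi|^\alpha)$ otherwise. Hence
$$\int_{|\xi|\le\Xi}f(\xi)\|\chi_0x_\xi\|^2_{H^{\alpha/2}}\,d\xi\le C\,\Xi\qquad(\Xi\ge1).\tag{4}$$

The *profile* at scale $k$ of a real, possibly random, operator $0\le Q\le I$ is the function $r(u)=E(Qe_{\pi ku},e_{\pi ku})$, $u>0$. By Plancherel's identity,
$$\int_0^\infty(1-r)\,du=k^{-1}E\operatorname{tr}(I-Q).\tag{5}$$
If $k\to\infty$ and $E(Q1,1)\to0$, then (1) and (2) give, for each $\eta>0$,
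$$\frac{E\operatorname{tr}(\Gamma Q)}{R_k}=(\alpha-1)\int_\eta^\infty u^{-\alpha}r\,du+\frac1{2\pi R_k}\int_{|\xi|\le\pi k\eta}f\,E(Qx_\xi,x_\xi)\,d\xi+o(1).\tag{6}$$
We call $Q$ *tight* if, in addition, the upper limit of the middle term tends to zero with $\eta$. If $Q$ is tight and $r\to q$ weakly, the left side of (6) tends to
$$\mathcal I(q)=(\alpha-1)\int_0^\infty u^{-\alpha}q(u)\,du .$$

Finally, we record a *crossing rule*. Suppose that $\tilde q-q$ has integral zero, is not null, and is nonnegative before some $u_0$ and nonpositive after it. Then $\mathcal I(\tilde q)>\mathcal I(q)$, because $(u^{-\alpha}-u_0^{-\alpha})(\tilde q-q)\ge0$.

## 3. The kernel-based principal subspaces

Let $T$ be the operator with kernel $K_h(t-s)$ on $L^2(0,1)$, with eigenvalues $1\ge\mu_1\ge\mu_2\ge\cdots$. For $h=0$, put $T=I$ and $\mu_j=1$. Let $\Pi_\tau$ be the spectral projection of $T$ on $(\tau,\infty)$. Since $SX-TX$ lies in a fixed space of dimension at most two, interlacing and the product inequality for singular values give
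$$\lambda_{i+j+1,h}\le\mu_i^2\lambda_j.\tag{7}$$

The first lemma adapts an argument of Halko et al. (2011).

**Lemma 1.** *Fix $\varepsilon\in(0,1)$. For all large $k$, all $n\ge k$ and $0\le h\le1$,*
$$E\|Q\Gamma_h^{1/2}\|^2\le C_\varepsilon k^{-\alpha}\mu^2_{\lceil(1-\varepsilon)k\rceil}.$$

**Proof.** Let $i=\lceil(1-\varepsilon)k\rceil$ and $m=i+\lceil\varepsilon k/2\rceil\le(1-\varepsilon/3)k$. Split $\Gamma_h^{1/2}$ into its part $B_1$ on the first $m$ eigenfunctions and the rest $B_2$. By (2) and (7),
$$\|B_2\|^2+k^{-1}\|B_2\|^2_{\mathscr F}\le C_\varepsilon k^{-\alpha}\mu_i^2.$$
The operator with columns $SX_1,\dots,SX_n$ can be written as $Y=B_1G_1+B_2G_2$, with independent standard Gaussian matrices $G_1$ (of size $m\times n$) and $G_2$. The norm $\|QY\|$ is the $(k+1)$th singular value of $Y$, so it is at most $\|B_2G_2\|$. Since $QB_1=Q(Y-B_2G_2)G_1^+$, we get $\|QB_1\|\le2\|B_2G_2\|\,\|G_1^+\|$.

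The result now follows from independence and the standard bounds $E\|B_2G_2\|^2\le C(n\|B_2\|^2+\|B_2\|_{\mathscr F}^2)$ and $E\|G_1^+\|^2\le C_\varepsilon/n$ (Halko et al., 2011, Section 10). □

**Lemma 2.** *Fix $\varepsilon\in(0,1)$. If $k$ is large, $1/k\le h\le1$ and $\tau\ge\max(e^{-k^3},\mu_{\lceil(1-\varepsilon)k\rceil})$, then $E\|QT\|^2\le k^C\tau^2$.*

**Proof.** Let $\psi$ be in the range of $\Pi_\tau$. Then $\psi=Ty$ with $|y|\le|\psi|/\tau$, so $\psi$ is entire and is bounded by $ke^{2k^2+k^3}|\psi|$ on the disc of radius two. By Cauchy's estimates, its Taylor polynomial of degree $k^4$ is within $|\psi|/2$ of $\psi$ in $C^1[0,1]$. The polynomial inequalities of Markov and Nikolskii then give $\|\psi\|_{C^1[0,1]}\le k^C|\psi|$.

Hence, cutting off near the endpoints and mollifying, at a scale that is a small enough power of $k$, gives a linear map $M$ with
$$M\psi\in C_c^\infty(0,1),\qquad |M\psi-\psi|\le|\psi|/2,\qquad \|M\psi\|_{H^{\alpha/2}}\le k^C|\psi|.$$
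So $\Pi_\tau M$ has an inverse of norm at most two on the range of $\Pi_\tau$. Thus $\psi=\Pi_\tau U$, where $U\in C_c^\infty(0,1)$ and $\|U\|_{H^{\alpha/2}}\le k^C|\psi|$.

Now $T\psi=SU-T(I-\Pi_\tau)U$, and (3) yields $\|QT\Pi_\tau\|\le k^C(\|Q\Gamma_h^{1/2}\|+\tau)$. Since $\|T(I-\Pi_\tau)\|\le\tau$, Lemma 1 completes the proof. □

**Lemma 3.** *Let $k\to\infty$, and let $\Pi$ be a nonrandom real projection of rank $m\le k$ such that*
$$|(I-\Pi)x|\le C_0k^{-\alpha/2}\|x\|_{H^{\alpha/2}(0,1)}\quad\text{for all }x.\tag{8}$$
*Then $I-\Pi$ is tight. If moreover $E\|Q\Pi\|^2$ is negligible, then*
$$o(1)\le\frac{\operatorname{tr}\Gamma(I-\Pi)}{R_k}-L_{nk}(h)\le C\,\frac{k-m}{k}+o(1),$$
*where $C$ depends only on $C_0$ and $f$.*

**Proof.** Tightness follows from (4) and (8). Put $\Pi^\perp=I-\Pi$ and $N=\Pi^\perp(I-Q)\Pi^\perp\ge0$. Then
$$\Pi^\perp-Q=N-Q\Pi-\Pi Q\Pi^\perp.$$
After multiplying by $\Gamma$, the last two terms have negligible expected trace. Also, $\operatorname{tr}N\le k-m+k\|Q\Pi\|^2$, and $\|\Pi^\perp\Gamma\Pi^\perp\|\le Ck^{-\alpha}$ by (8). Finally, $0\le\operatorname{tr}(\Gamma N)\le\|\Pi^\perp\Gamma\Pi^\perp\|\operatorname{tr}N$. □

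### 3.1. Eigenspaces of the smoothing operator

**Lemma 4.** *Fix $\varepsilon\in(0,1/2)$ and let $k\to\infty$.*

(a) *If $kh\to\infty$ and $kh^2\to0$, then eventually $\mu_{\lceil(1-\varepsilon)k\rceil}\le\hat K((1-2\varepsilon)\pi kh)$.*

(b) *Let $kh/\sqrt{\log k}\to\infty$ and $\tau=\hat K(h\Xi)$, with $\Xi\asymp k$. Then $\Pi_\tau$ satisfies (8), with $C_0$ depending only on $\alpha$ and a lower bound for $\Xi/k$. Moreover, $|(I-\Pi_\tau)e_\xi|$ is negligible uniformly in $|\xi|\le(1-\varepsilon)\Xi$.*

**Proof.** (a) Convolution with $K_h$ on a circle of length $1+\varepsilon$ has eigenvalues $\hat K(2\pi hj/(1+\varepsilon))$, $j\in\mathbb Z$. Its compression to $L^2(0,1)$ differs from $T$ in norm by at most $\int_{|t|\ge\varepsilon}K_h$. Therefore
$$\mu_i\le\hat K\Big(\frac{\pi h(i-1)}{1+\varepsilon}\Big)+2e^{-\varepsilon^2/(2h^2)}.$$
The claim follows because $(kh)^2=o(h^{-2})$.

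(b) For a positive operator $A$, $(A^{-1}x,x)=\sup_y\{2\operatorname{Re}(x,y)-(Ay,y)\}$. Enlarging the range of $y$ from $L^2(0,1)$ to $L^2(\mathbb R)$ gives, for any extension $U$ of $x$,
$$|(I-\Pi_\tau)x|^2\le2\tau((T+\tau)^{-1}x,x)\le\frac1\pi\int\frac{\tau}{\tau+\hat K(h\xi)}\,|\hat U(\xi)|^2d\xi .$$
The weight is at most one, and it is negligible for $|\xi|\le(1-\varepsilon/2)\Xi$. This gives (8). For the last claim, take $U=\chi_0e_\xi$. □

We now describe the eigenspaces whose dimension is of order $h^{-2}$. For $0<\kappa<1$, put $\Delta(s)=\sqrt{(1-s^2)(1-\kappa^2s^2)}$. Let $\mathsf K$ and $\mathsf E$ be the complete elliptic integrals of modulus $\kappa$, and define
$$\beta=\frac{\kappa^2\mathsf K}{\mathsf K-\mathsf E},\qquad c=\frac14\Big(\frac{\beta^2}{\kappa^2}-1\Big),\qquad\theta=2c(\mathsf K-\mathsf E),$$
$$z(x)=\int_0^x\frac{1-\beta s^2}{\Delta(s)}\,ds,\qquad\omega(x)=\frac{z(x)}x,\qquad q_c(u)=\omega\Big(\frac1{\theta u}\Big)1_{\{\theta u>1\}} .$$
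The number $1/\beta$ is the mean of $s^2$ under the density proportional to $1/\Delta$ on $(0,1)$. Hence $z(1)=0$ and $z>0$ on $(0,1)$. By monotonicity of the likelihood ratio, $\beta$ decreases from $2$ to $1$ as $\kappa$ increases. So $\kappa\mapsto c$ is a decreasing bijection onto $(0,\infty)$.

For $c=\infty$ we take $\kappa=0$, $\beta=2$, $\theta=\pi/2$, so that $\omega(x)=\sqrt{1-x^2}$. For $c=0$ we put $q_0=1_{(1,\infty)}$. Define $B_\alpha(c)=\mathcal I(q_c)$. Then $B_\alpha(0)=1$ and
$$B_\alpha(c)=(\alpha-1)\theta^{\alpha-1}\int_0^1x^{\alpha-2}\omega(x)\,dx,\qquad B_\alpha(\infty)=\Big(\frac\pi4\Big)^{\alpha}\binom{\alpha}{\alpha/2}.\tag{9}$$

The next proof differentiates the limit of a convex log-determinant, a device familiar from Berman et al. (2011). The lower bound is the usual Coulomb gas estimate, as in Hiai and Petz (2000). The determinant with the reciprocal symbol was analyzed by Xu (2024).

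**Proposition 1.** *There is a strictly increasing function $a(c)>0$, $0<c<\infty$, with the following property. If $\tau=e^{-a(c)/h^2}$ and $h\to0$, then $\Pi_\tau$ has rank $m\sim c/h^2$, and the profile of $I-\Pi_\tau$ at scale $m$ converges weakly to $q_c$. Moreover, $\int_0^\infty(1-q_c)=1$.*

**Proof.** *Step 1: an obstacle problem.* Put $v=\pi/(2(\mathsf K-\mathsf E))=\pi c/\theta$, and continue $z$ to the lower half-plane. On $(1,1/\kappa)$ its boundary values satisfy $z'=i(\beta x^2-1)/|\Delta|$. So $z$ climbs the imaginary axis from $0$ to $i(\beta\mathsf E'/\kappa^2-\mathsf K')$, which equals $iv$ by Legendre's relation. Here $\mathsf K',\mathsf E'$ are the complementary integrals. On $(1/\kappa,\infty)$ we have $z'=(\beta x^2-1)/|\Delta|>0$.

The function $\Omega(\zeta)=\omega(v/\zeta)$ is analytic in the upper half-plane and continuous up to the real line. It satisfies $\Omega=1+O(\zeta^{-2})$ at infinity. On the real line, $\rho=\operatorname{Re}\Omega$ is even and nonnegative, $\operatorname{Im}\Omega$ is odd, and

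- $\operatorname{Im}\Omega(y)=y$ for $0\le y\le\kappa v$;
- $\rho(y)=0$ and $0<\operatorname{Im}\Omega(y)<y$ for $\kappa v<y<v$;
- $\operatorname{Im}\Omega(y)=0$ and $\rho(y)=\omega(v/y)$ for $y\ge v$.

Let $g(y)=\int_{|y|}^\infty\operatorname{Im}\Omega$, $a=g(0)$ and $V(y)=(a-y^2/2)_+$. Write $|D|$ for the Fourier multiplier with symbol $|\cdot|$. The three properties, and the Hilbert transform relation between the real and imaginary parts of $\Omega-1$, give
$$V\le g,\qquad V\rho=g\rho,\qquad\rho=1+|D|g,\qquad\kappa v<\sqrt{2a}<v.\tag{10}$$
In particular $\int(\rho-1)=0$. Substituting $x=v/y$, integrating by parts, and then putting $s=1/(\kappa x)$, we get
$$\frac1\pi\int_0^{\kappa v}\rho=\frac v{2\pi}\int_{1/\kappa}^\infty\frac{\beta x^2-1}{x^2|\Delta(x)|}dx=\frac v{2\pi}\int_0^1\frac{\beta-\kappa^2s^2}{\Delta(s)}ds=c.\tag{11}$$
Since $q_c(u)=\rho(\pi cu)1_{\{\pi cu>v\}}$, it follows that $\int(1-q_c)=1$.

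*Step 2: an upper bound for a determinant.* For a real, even Schwartz function $G$, let $d_l(G)$ be the logarithm of the Fredholm determinant of the multiplier $e^G$ compressed to $L^2(0,l)$. It is increasing in $G$. Compress further to step functions and let the mesh tend to zero. Andréief's identity then shows that $d_l$ is convex in $G$, and Koteljanskii's inequality for principal minors gives $d_{l+1}+d_{l-1}\le2d_l$.

The Kac–Akhiezer formula (see Böttcher and Silbermann, 2006, Chapter 10) states that
$$d_l(G)-\frac l{2\pi}\int G\ \longrightarrow\ \frac1{4\pi}\int G\,|D|G\qquad(l\to\infty).$$
A concave convergent sequence is nondecreasing. Therefore
$$d_1(G)\le J(G):=\frac1{2\pi}\int G+\frac1{4\pi}\int G\,|D|G.$$
By scaling, $\Phi_h(F):=h^4d_1(h^{-2}F(h^2\,\cdot))\le J(F)$.

Let $\tau=e^{-a/h^2}$, $w_h(y)=1+e^{(a-y^2/2)/h^2}$ and $V_h=h^2\log w_h$. Then $\Phi_h(V_h)=h^4\log\det(I+T/\tau)$ and $V\le V_h\le V+Ch^2e^{-y^2/2}$. Mollifying $g$ and adding a small multiple of $e^{-y^2/2}$ produces Schwartz functions that majorize $V_h$ for small $h$ and approach $g$ in $L^1\cap H^1$. Hence, for real, even $\chi\in C_c^\infty(\mathbb R)$,
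$$\limsup\Phi_h(V_h+\chi)\le J(g+\chi).\tag{12}$$

*Step 3: a lower bound.* Fix $M$ and let $N=\lfloor M/h^2\rfloor$. Compressing $I+T/\tau$ to the step functions on $N$ equal cells does not increase its determinant. The result is a Toeplitz matrix whose symbol is at least $4\pi^{-2}\exp(V(Nh^2\varphi)/h^2)$ on $[-\pi,\pi]$.

Let $p/2\pi$ be a positive bounded probability density on the circle, with Fourier coefficients $p_l=(2\pi)^{-1}\int pe^{-il\varphi}d\varphi$. Write the Toeplitz determinant as Heine's $N$-fold integral, and apply Jensen's inequality with independent angles of density $p/2\pi$. Terms of order $N\log N$ vanish after multiplication by $h^4$, so
$$\liminf\Phi_h(V_h)\ge\frac M{2\pi}\int_{-\pi}^{\pi}V(M\varphi)p(\varphi)\,d\varphi-M^2\sum_{l\ge1}\frac{|p_l|^2}l .$$
Choose $p(\varphi)=1+(1-\varepsilon)\sum_{j\in\mathbb Z}(\rho-1)(M(\varphi+2\pi j))$. It is positive for large $M$, and $p_l=(1-\varepsilon)\,l\,\hat g(l/M)/(2\pi M^2)$ for $l\ge1$. As $g'$ has bounded variation, $\hat g(t)=O(t^{-2})$, and the series is a convergent Riemann sum. Letting $M\to\infty$ and then $\varepsilon\to0$, we obtain from (10)
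$$\liminf\Phi_h(V_h)\ge\frac1{2\pi}\int V\rho-\frac1{4\pi}\int g\,|D|g=J(g).\tag{13}$$

*Step 4: differentiation.* Put $b_h(y)=\tau((T+\tau)^{-1}e_{y/h^2},e_{y/h^2})\in[0,1]$. The derivative of $s\mapsto\Phi_h(V_h+s\chi)$ at zero is $(2\pi)^{-1}\int\chi w_hb_h$. By convexity, (12) and (13), its upper limit is at most $(J(g+s\chi)-J(g))/s$ for every $s>0$. This quotient tends to $(2\pi)^{-1}\int\chi\rho$ as $s\to0$. Using both $\chi$ and $-\chi$, we find that $w_hb_h\to\rho$ vaguely.

Away from $y^2=2a$, $1/w_h$ tends uniformly to $1_{\{y^2>2a\}}$. So (10) and (11) give
$$b_h\to\rho\,1_{\{|y|>v\}}\ \text{ weakly},\qquad h^2\operatorname{tr}T(T+\tau)^{-1}=\frac1{2\pi}\int(w_h-1)b_h\to c.\tag{14}$$
This holds for every $c$, and the trace increases with $a$. Hence $a(c)$ is strictly increasing. Finally,
$$\Big|1_{\{\mu>\tau\}}-\frac\mu{\mu+\tau}\Big|\le2\Big(\frac\mu{\mu+\tau/2}-\frac\mu{\mu+2\tau}\Big).$$
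Applying (14) at values of $c$ slightly above and below the given one shows that $\Pi_\tau-T(T+\tau)^{-1}$ has trace norm $o(h^{-2})$. By Plancherel's identity, both limits in (14) therefore hold with $\Pi_\tau$ in place of $T(T+\tau)^{-1}$. □

**Lemma 5.** *$B_\alpha$ is strictly increasing on $[0,\infty]$.*

**Proof.** We have $0\le q_c\le1$ and $\int(1-q_c)=1$, by Proposition 1 or, for $c=\infty$, by direct computation. The crossing rule gives $B_\alpha(c)>B_\alpha(0)$ for $c>0$.

Let $0<c_1<c_2\le\infty$, and index the corresponding objects by $1$ and $2$. For $0<\nu\le1$, put $d_\nu(x)=z_1(x)-z_2(\nu x)/\nu$. With $s=x^2$, the expression
$$\Delta_1(x)^2\Delta_2(\nu x)^2\big(z_1'(x)-z_2'(\nu x)\big)\big(z_1'(x)+z_2'(\nu x)\big)$$
equals the polynomial
$$P(s)=(1-\beta_1s)^2(1-\nu^2s)(1-\kappa_2^2\nu^2s)-(1-\beta_2\nu^2s)^2(1-s)(1-\kappa_1^2s).$$
It has degree at most four. It is not null, since $P(1)>0$ if $\nu<1$ and $P'(0)>0$ if $\nu=1$.

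One root is $s=0$. Another lies in $[1,\infty)$, because $P(1)\ge0$ and $P\le0$ at $s=(\kappa_2\nu)^{-2}$ (near infinity if $\kappa_2=0$). A third comes from the factor $z_1'(x)+z_2'(\nu x)$, which goes from $2$ to $-\infty$ on $(0,1)$. Counting multiplicities, $d_\nu'$ has at most one zero in $(0,1)$.

For $\nu=1$ we have $d_1(0)=d_1(1)=0$ and $d_1'>0$ near zero. So $\omega_1>\omega_2$ on $(0,1)$. Since $\theta_i=\int_0^\infty(1-\omega_i(1/u)1_{\{u>1\}})\,du$, we get $\theta_1<\theta_2$.

Now take $\nu=\theta_1/\theta_2$. On $(1/\theta_2,1/\theta_1]$ we have $q_{c_2}>0=q_{c_1}$. Beyond $1/\theta_1$, $q_{c_1}-q_{c_2}=d_\nu(x)/x$ with $x=1/(\theta_1u)$, and by Rolle's theorem this vanishes at most once. The crossing rule applies. □

## 4. Asymptotic results

### 4.1. Small bandwidths

Put $\mathcal N_\tau=\tau(\Gamma_h+\tau)^{-1}$ and $[x]^2=(\mathcal N_\tau x,x)$. For $U$ as in (3),
$$[x]^2=\min_y\{|x-\Gamma_h^{1/2}y|^2+\tau|y|^2\}\le|x-SU|^2+\tau\|U\|_f^2.\tag{15}$$
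Using the minimizing $y$, we also see that
$$E\|Q\Gamma_h^{1/2}\|^2\le\tau\quad\text{implies}\quad EQ\le2\mathcal N_\tau.\tag{16}$$
Define $\ell_b(u)=u^{-\alpha}e^{-\pi^2b^2u^2}$ and $p_{b,t}=(1+t\ell_b)^{-1}$.

**Proposition 2.** *Let $1<\alpha<4$, $k\to\infty$, $kh=O(\sqrt{\log k})$ and $0<\tau=O(k^{-\alpha})$.*

(a) *We have $[1]\to0$ and, for each fixed $u>0$,*
$$\int_{|\xi|\le\pi ku}f[x_\xi]^2d\xi\le Cuk\tau e^{(\pi khu)^2}+o(k^{1-\alpha}).$$

(b) *Let $kh\to b<\infty$ and $\tau=(\pi k)^{-\alpha}/t$, with $t>0$ fixed. Then $\mathcal N_\tau$ is tight, its profile tends pointwise to $p_{b,t}$, and $k^{-1}\operatorname{tr}(I-\mathcal N_\tau)\to\int_0^\infty(1-p_{b,t})$.*

(c) *Let $kh\to b<\infty$, and let $P_s$ project on the first $\lceil sk\rceil$ eigenfunctions of $\Gamma_h$. Then $(\pi k)^\alpha\lambda_{\lceil sk\rceil,h}\to\ell_b(s)$, and $|(I-P_s)e_{\pi ku}|\to0$ for $0<u<s$.*

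**Proof.** Outside $[0,1]$, the constant extension of $e_\xi$ differs from $e_\xi$ by at most $\min(2,|\xi|\operatorname{dist}(\cdot,[0,1]))$. Therefore, for $0\le s\le1$,
$$|Se_\xi(s)-\hat K(h\xi)e_\xi(s)|\le C\min(1,h|\xi|)\exp\Big(-\frac{\min(s,1-s)^2}{4h^2}\Big),\tag{17}$$
the left side being zero if $h=0$.

Put $w=k^{-1/2}$. Take a smooth $0\le\chi\le1$, supported in $[w/2,1-w/2]$ and equal to one on $[w,1-w]$, with $j$th derivative $O(w^{-j})$ for every $j$. On $|\zeta|>k^{2/3}$, $\hat\chi(\zeta)$ is negligible, both uniformly and in every polynomially weighted $L^2$ norm.

(a) Taking $U=\chi$ in (15) gives $[1]^2=O(k^{-1/2})$.

Let $\Xi=k^{11/12}$. For $|\xi|\le\Xi$, take $U=\chi_0x_\xi$. As $S$ preserves constants, (17) gives $|x_\xi-Sx_\xi|^2\le C(h^4\xi^4+h^3\xi^2)$. Using $h\Xi\le1$, $\alpha<4$ and (4),
$$\int_{|\xi|\le\Xi}f[x_\xi]^2\le C(h^3\Xi^{4-\alpha}+\tau\Xi)=o(k^{1-\alpha}).$$

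For $\Xi\le|\xi|\le\pi ku$, put $y=\chi e_\xi$ and $\ell=|\xi|^{-\alpha}\hat K(h\xi)^2$. If $|\zeta|\le k^{2/3}$, then uniformly
$$f(\xi+\zeta)\sim|\xi|^{-\alpha},\qquad \hat K(h(\xi+\zeta))/\hat K(h\xi)=1+O(k^{-1/3}\log k).$$
Also $1/\hat K(h\xi)\le k^C$. Hence $\|y\|_f^2\le(1+o(1))|\xi|^\alpha$ and $|Sy/\hat K(h\xi)-e_\xi|=O(k^{-1/4})$. Taking $U=\ell y/((\ell+\tau)\hat K(h\xi))$ in (15), we obtain
$$[e_\xi]^2\le(1+o(1))\frac\tau{\ell+\tau}+O(k^{-1/4}).\tag{18}$$
Since $k^{-1/4}\Xi^{1-\alpha}=o(k^{1-\alpha})$ and $f\tau/\ell\le C\tau e^{h^2\xi^2}$, integration proves (a).

(b) Tightness follows from (a), and (18) gives the upper bound for the profile. For the lower bound, let $\xi=\pi ku$. The Cauchy–Schwarz inequality gives
$$[e_\xi]^2\ge\frac{\tau|(e_\xi,y)|^2}{(\Gamma_hy,y)+\tau},\qquad (e_\xi,y)=\int\chi\to1 .$$
In $(\Gamma_hy,y)=(2\pi)^{-1}\int f(\zeta)|(Sx_\zeta,y)|^2d\zeta$, we may replace $Sx_\zeta$ by $\hat K(h\zeta)e_\zeta-\delta$ with negligible error, by (17). The decay of $\hat\chi$ then allows us to keep only $|\zeta-\xi|\le k^{2/3}$ and to drop $\delta$. So $(\Gamma_hy,y)\sim\ell$, and the profile tends to $p_{b,t}$.

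Next, $\operatorname{tr}(I-\mathcal N_\tau)=(2\pi\tau)^{-1}\int f[Sx_\xi]^2d\xi$. By (15), $[Sx_\xi]^2\le\tau\|\chi_0x_\xi\|_f^2$, so by (4) the range $|\xi|\le\pi k\eta$ contributes $O(\eta k)$. Elsewhere $[Sx_\xi]=\hat K(h\xi)[e_\xi]+o(1)$, by (17) and (a). Dominated convergence, followed by $\eta\to0$, gives the limit $\int t\ell_bp_{b,t}=\int(1-p_{b,t})$.

(c) Part (b), for all $t>0$, expresses the convergence of Stieltjes transforms. Thus the spectral measure of $(\pi k)^\alpha\Gamma_h$ at $e_{\pi ku}$ tends to the point mass at $\ell_b(u)$. Likewise, its eigenvalue counting measure, divided by $k$, tends on $(0,\infty]$ to the image of Lebesgue measure under $\ell_b$. Both claims follow because $\ell_b$ is continuous and strictly decreasing. □

The following is the approximation of Dereziński et al. (2020), which we prove in the form needed here. Let $t_b$ be the unique solution of $\int_0^\infty(1-p_{b,t})=1$, and put $p_b=p_{b,t_b}$.

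**Proposition 3.** *Let $1<\alpha<4$, $nh\to b<\infty$ and $\tau=(\pi n)^{-\alpha}/t_b$. Then*
$$(1-o(1))\mathcal N_\tau\le EQ_{nh}\le(1+o(1))\mathcal N_\tau.$$

**Proof.** Put $\sigma_j=\lambda_{jh}/\lambda_{3n,h}$. By (7) and Proposition 2(c), $\sum_{j>n/2}\sigma_j\le Cn$. Let $g_j\in\mathbb R^n$ be the independent standard normal vectors of scores in the eigenbasis of $\Gamma_h$. Define
$$M=\sum_l\sigma_lg_lg_l^\top,\qquad M_j=M-\sigma_jg_jg_j^\top,\qquad s_j=g_j^\top M_j^{-1}g_j.$$
By sign symmetry, $EQ_{nh}$ is diagonal in this basis. By the Sherman–Morrison formula, the diagonal entries of $Q_{nh}$ are $Q_{jj}=(1+\sigma_js_j)^{-1}$.

Each $M_j$ dominates a Wishart matrix with $3n-1$ degrees of freedom. So $n\|M_j^{-1}\|$ has bounded third moment, uniformly in $j$. Moreover,
$$0\le\operatorname{tr}M_j^{-1}-\operatorname{tr}M^{-1}\le\|M_j^{-1}\|\min(1,\sigma_js_j).$$
The Efron–Stein inequality gives $\operatorname{var}(\operatorname{tr}M^{-1})\le Cn^{-2}\sum_j\min(1,\sigma_j)=O(1/n)$. Given $M_j$, the variable $s_j$ has mean $\operatorname{tr}M_j^{-1}$ and variance $2\operatorname{tr}M_j^{-2}$. Hence $E(s_j-\bar s)^2=O(1/n)$ uniformly in $j$, where $\bar s=E\operatorname{tr}M^{-1}$.

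Let $y$ be the projection of $g_j$ on the orthogonal complement of $\{g_l:l\le n/2,\ l\ne j\}$. Then $1/s_j\le y^\top M_jy/(y^\top y)^2$, and $y^\top y$ is chi-squared with at least $n/2$ degrees of freedom. It follows that $Es_j^{-2}\le C$, and so $\bar s$ is bounded away from zero.

The relative errors made by replacing $s_j$ with $\bar s$ in $Q_{jj}$ and in $1-Q_{jj}$ are at most $|s_j-\bar s|/s_j$ and $|s_j-\bar s|/\bar s$. Their means tend to zero uniformly in $j$. The first bound proves the claim with $\tau'=\lambda_{3n,h}/\bar s$ in place of $\tau$. The second, summed over $j$, gives $\operatorname{tr}(I-\mathcal N_{\tau'})\sim n$. By Proposition 2(b) and monotonicity, $\tau'\sim\tau$. □

**Theorem 1.** *Under Assumption A with $1<\alpha<4$, if $nh\to b\in[0,\infty)$, then*
$$L_{nn}(h)\to A_\alpha(b):=(\alpha-1)\int_0^\infty\frac{du}{u^\alpha+t_be^{-\pi^2b^2u^2}} .$$
*The function $A_\alpha$ is strictly decreasing and larger than one, and*
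$$A_\alpha(0)=(\alpha-1)\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\alpha}.$$

**Proof.** The limit is $\mathcal I(p_b)$, by Propositions 2(b) and 3. For $b<b'$, the ratio $\ell_{b'}/\ell_b$ is decreasing, so the crossing rule applies to $p_b-p_{b'}$. It also applies to $p_b-q_0$. For $b=0$, we have $t_0=(\sin(\pi/\alpha)/(\pi/\alpha))^\alpha$ and $\mathcal I(p_0)=(\alpha-1)/t_0$. □

### 4.2. Large bandwidths

**Theorem 2.** *Under Assumption A, let $k\to\infty$, $k\le n$, $h\le1$, $kh\to\infty$ and $kh^2\to c\in[0,\infty]$. If $\alpha\ge4$, assume also that $kh/\sqrt{\log k}\to\infty$. Then*
$$L_{nk}(h)\to B_\alpha(c),$$
*where $B_\alpha(0)=1$ and $B_\alpha$ is the strictly increasing function given by (9).*

**Proof.** By passing to subsequences, it suffices to treat four cases. Fix a small $\varepsilon>0$ and put $i=\lceil(1-\varepsilon)k\rceil$.

*Case 1: $kh=O(\sqrt{\log k})$.* Here $c=0$ and $\alpha<4$. By Lemmas 1 and 4(a), (16) applies with $\tau=C_\varepsilon k^{-\alpha}e^{-((1-2\varepsilon)\pi kh)^2}$. Proposition 2(a) shows that $E|Q1|^2\to0$ and that the middle term of (6) tends to zero for $\eta=1-3\varepsilon$. So $\limsup L_{nk}\le(1-3\varepsilon)^{1-\alpha}$. Since $L_{nk}\ge1$, the limit is one.

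*Case 2: $c=0$ and $kh/\sqrt{\log k}\to\infty$.* Put $\tau=\hat K((1-2\varepsilon)\pi kh)$ and $\tau'=\hat K((1-3\varepsilon)\pi kh)$. By Lemmas 2 and 4(a), $\Pi_{\tau'}$ has rank at most $k$, and
$$E\|Q\Pi_{\tau'}\|^2\le E\|QT\|^2/\tau'^2\le k^C(\tau/\tau')^2\tag{19}$$
is negligible. By Lemma 4(b), the profile of $I-\Pi_{\tau'}$ tends to zero on $(0,1-4\varepsilon)$. Lemma 3 gives $\limsup L_{nk}\le(1-4\varepsilon)^{1-\alpha}$.

*Case 3: $0<c<\infty$.* Take $c'=(1-3\varepsilon)c$ and $c''=(1-2\varepsilon)c$. Put $\tau'=e^{-a(c')/h^2}$ and $\tau=e^{-a(c'')/h^2}$. By Proposition 1, eventually $\mu_i\le\tau$, and the right side of (19) is again negligible.

The projection $\Pi_{\tau'}$ has rank $m\sim(1-3\varepsilon)k$. By Lemma 4(b), it satisfies (8) with a constant that does not depend on the small number $\varepsilon$. Proposition 1 and tightness give $\operatorname{tr}\Gamma(I-\Pi_{\tau'})/R_m\to B_\alpha(c')$. Apply Lemma 3 and let $\varepsilon\to0$, using the continuity of (9).

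*Case 4: $c=\infty$.* Let $\Lambda=\log(kh^2)\to\infty$ and $w(t)=e^{-t^2/(2h^2)}$. Then
$$K_h(t-s)=\frac{w(t)w(s)}{h\sqrt{2\pi}}\sum_{j\ge0}\frac{(ts)^j}{h^{2j}j!}.\tag{20}$$
Truncating the series gives $\mu_{j+1}\le h^{-2j-1}/j!$. Thus $\mu_i\le e^{-(1-\varepsilon)k\Lambda+2k}$, and Lemma 2 yields
$$E\|QT^{1/2}\|^2\le E\|QT\|\le e^{-(1-\varepsilon)k\Lambda+Ck}.$$

Let $x=wp$, where $p=\sum a_jt^j$ has degree at most $(1-2\varepsilon)k$. Its coefficients satisfy $|a_j|\le e^{Ck}|p|\le e^{(C+1)k}|x|$. By (20), $x=T^{1/2}y$ with
$$|y|^2\le h\sqrt{2\pi}\sum_j|a_j|^2h^{2j}j!\le e^{(1-2\varepsilon)k\Lambda+Ck}|x|^2 .$$
So the norm of $Q$ on the space of such $x$ has negligible second moment.

Let $l=\lceil\varepsilon k\rceil$. On $[0,1]$, the function $w\sum_{j<l}(t^2/2h^2)^j/j!$ differs from one by at most $(2h^2)^{-l}/l!$, which is negligible. Therefore $E\|Q\Pi\|^2$ is negligible, where $\Pi$ projects on the polynomials of degree less than $m=\lfloor(1-4\varepsilon)k\rfloor$. This $\Pi$ satisfies (8) by Jackson's theorem, uniformly in small $\varepsilon$.

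Let $r$ be the profile of $I-\Pi$ at scale $m$. By (6), (8) and the Taylor bound $|(I-\Pi)e_\xi|\le|\xi|^m/m!$, we have $\operatorname{tr}\Gamma(I-\Pi)/R_m=\mathcal I(r)+o(1)$. The $j$th Legendre coefficient of $e_\xi$ has squared modulus $(2j+1)\pi|\xi|^{-1}J_{j+1/2}(|\xi|/2)^2$, where $J_\nu$ is the Bessel function. The Weber–Schafheitlin integral (Watson, 1944, Section 13.41) gives
$$\int_0^\infty x^{-\alpha-1}J_\nu(x)^2dx\sim2^{-\alpha-1}\binom\alpha{\alpha/2}\nu^{-\alpha-1}\qquad(\nu\to\infty).$$
So the $j$th coefficient contributes asymptotically $4^{-\alpha}\binom{\alpha}{\alpha/2}j^{-\alpha}$ to $(2\pi)^{-1}\int|\xi|^{-\alpha}|(I-\Pi)e_\xi|^2d\xi$. Summing over $j\ge m$ gives $\mathcal I(r)\to B_\alpha(\infty)$. Apply Lemma 3 and let $\varepsilon\to0$. □

**Remark 1.** When $kh^2\to\infty$, the components reconstruct a curve exactly as well, to first order, as polynomials do. For Brownian motion, the polynomial error $1/(8k)$ is known from Foster et al. (2020). That kernel eigenspaces become polynomial as $h\to\infty$ is the flat limit of Barthelmé and Usevich (2021). Here the effect appears even with $h\to0$.

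### 4.3. Uniform efficiency

The next theorem answers the question raised in the Introduction.

**Theorem 3.** *Under Assumption A with $1<\alpha<4$, let $0\le h=h_n\le1$. Then*
$$\max_{1\le k\le n}L_{nk}(h)\to1\qquad\text{if and only if}\qquad nh\to\infty\ \text{ and }\ nh^2\to0 .$$
*Both conditions are already necessary for $L_{nk}(h)\to1$ along a single sequence $k\le n$ with $\liminf k/n>0$.*

**Proof.** *Sufficiency.* Let $k=k_n$ attain the maximum, and pass to subsequences. If $k$ is constant, the excess error is at most $2kE\|\Gamma_{nh}-\Gamma\|$, which tends to zero because $h\to0$. If $kh\to\infty$, Theorem 2 applies with $c=0$.

There remains the case $k\to\infty$, $kh\to b<\infty$, in which $k/n\to0$. Take $\tau=Ck^{-\alpha}$ so large that (16) applies, which is possible by Lemma 1. Then $Q$ is tight, by Proposition 2.

Put $\hat P=I-Q$ and $F=(\Gamma_h+\tau)^{1/2}$, and let $P_s$ be as in Proposition 2(c). Since $\hat P$ maximizes $\operatorname{tr}(\Gamma_{nh}P)$ among projections $P$ of rank $k$,
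$$\operatorname{tr}\Gamma_h(P_1-\hat P)\le\|F^{-1}(\Gamma_h-\Gamma_{nh})F^{-1}\|_{\mathscr F}\ \|F(P_1-\hat P)F\|_{\mathscr F}.$$
The first factor has second moment at most $3n^{-1}(\operatorname{tr}(I-\mathcal N_\tau))^2=O(k^2/n)$. The operator in the second factor has rank at most $2k$ and norm at most $\|QF\|^2+\|(I-P_1)F\|^2=O_P(\tau)$. So the right side is $o_P(k\tau)$.

For $s<1$, the left side is at least
$$\sum_{j\le k}(\lambda_{jh}-\lambda_{kh})Q_{jj}\ge(\lambda_{\lceil sk\rceil,h}-\lambda_{kh})\|QP_s\|_{\mathscr F}^2,$$
and the last gap is of order $\tau$ by Proposition 2(c). By bounded convergence and Plancherel's identity,
$$\int_0^\infty E|QP_se_{\pi ku}|^2du=k^{-1}E\|QP_s\|^2_{\mathscr F}\to0 .$$
Together with Proposition 2(c), this shows that the profile $r$ of $Q$ tends to zero in measure on $(0,1)$. By (5), $\int_1^\infty(1-r)=\int_0^1r\to0$. Hence $L_{nk}\to\mathcal I(q_0)=1$.

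*Necessity.* We may assume that $k/n\to\vartheta>0$, and that either $nh^2\to c\in(0,\infty]$ or $nh\to b<\infty$. In the first case, $L_{nk}\to B_\alpha(\vartheta c)>1$ by Theorem 2.

In the second case, $E|Q1|^2\to0$ by Lemma 1, (16) and Proposition 2(a). Since $Q_{kh}\ge Q_{nh}$, Propositions 2 and 3 give $\liminf r(u)\ge p_b(\vartheta u)>0$. By (5),
$$\int_\eta^\infty u^{-\alpha}r-\int_1^\infty u^{-\alpha}\ge\int_\eta^1(u^{-\alpha}-1)r-\eta .$$
Using (6) and Fatou's lemma, and letting $\eta\to0$, we conclude that
$$\liminf L_{nk}\ge1+(\alpha-1)\int_0^1(u^{-\alpha}-1)p_b(\vartheta u)\,du>1.\qquad\square$$

**Corollary 1.** *Under Assumption A with $1<\alpha<4$, if $h\le1$ and $\liminf nh>0$, then $\limsup L_{nn}(h)<\lim L_{nn}(0)$.*

**Proof.** By Theorems 1 and 2, it suffices to show that $B_\alpha(\infty)<A_\alpha(0)$. The function $B_\alpha(\infty)=\int_0^{\pi/2}(\frac\pi2\sin\varphi)^{\alpha-1}\sin\varphi\,d\varphi$ is convex in $\alpha$. It equals $1$ at $\alpha=1$ and $3\pi^4/128<5/2$ at $\alpha=4$. So it is less than $(\alpha+1)/2$.

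On the other hand, $t_0$ increases with $\alpha$, by the product formula for the sine. Thus $t_0\le64/\pi^4<2/3$. As in the last proof,
$$A_\alpha(0)-1\ge(\alpha-1)\int_0^1\frac{1-u^\alpha}{u^\alpha+t_0}\,du\ge(\alpha-1)\int_0^1\frac{1-u}{u+2/3}\,du>\frac{\alpha-1}2.\qquad\square$$

**Remark 2.** For $1<\alpha<4$ and $k\asymp n$, the loss at $h=0$ is shared by every $k$-dimensional subspace of the span of the raw curves. Indeed, if $\tilde Q$ projects on its complement and $\phi_j$ are the eigenfunctions of $\Gamma$, its excess error is at least $\sum_{j\le k}(\lambda_j-\lambda_k)(\tilde Q\phi_j,\phi_j)$. Since $\tilde Q\ge Q_{n0}$, Proposition 3 shows that the mean of this sum is at least a constant multiple of $R_k$.

**Remark 3.** For Brownian motion, the limit law of Boente and Fraiman (2000) is obtained under $nh\to0$. This is precisely the range in which smoothing brings no first-order gain at $k=n$. Any $h=n^{-\gamma}$ with $1/2<\gamma<1$ is uniformly efficient, and the same choice serves for all $1<\alpha<4$.

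The proofs use both the Gaussian kernel and the stationarity in Assumption A. We make no claim for other kernels, or for processes whose roughness varies with time.

## References

Barthelmé, S., Usevich, K., 2021. Spectral properties of kernel matrices in the flat limit. SIAM J. Matrix Anal. Appl. 42, 17–57.

Berman, R., Boucksom, S., Witt Nyström, D., 2011. Fekete points and convergence towards equilibrium measures on complex manifolds. Acta Math. 207, 1–27.

Boente, G., Fraiman, R., 2000. Kernel-based functional principal components. Statist. Probab. Lett. 48, 335–345.

Böttcher, A., Silbermann, B., 2006. Analysis of Toeplitz Operators, 2nd ed. Springer, Berlin.

Boullé, N., Townsend, A., 2022. A generalization of the randomized singular value decomposition. International Conference on Learning Representations.

Cheng, C., Montanari, A., 2024. Dimension free ridge regression. Ann. Statist. 52, 2879–2912.

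Dauxois, J., Pousse, A., Romain, Y., 1982. Asymptotic theory for the principal component analysis of a vector random function: some applications to statistical inference. J. Multivariate Anal. 12, 136–154.

Dereziński, M., Liang, F., Liao, Z., Mahoney, M.W., 2020. Precise expressions for random projections: low-rank approximation and randomized Newton. arXiv:2006.10653.

Dinh, T.H., Le, C.T., Ho, M.T., 2026. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.

Foster, J., Lyons, T., Oberhauser, H., 2020. An optimal polynomial approximation of Brownian motion. SIAM J. Numer. Anal. 58, 1393–1421.

Halko, N., Martinsson, P.G., Tropp, J.A., 2011. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. SIAM Rev. 53, 217–288.

Hiai, F., Petz, D., 2000. A large deviation theorem for the empirical eigenvalue distribution of random unitary matrices. Ann. Inst. H. Poincaré Probab. Statist. 36, 71–85.

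Milbradt, C., Wahl, M., 2020. High-probability bounds for the reconstruction error of PCA. Statist. Probab. Lett. 161, 108741.

Pezzulli, S.D., Silverman, B.W., 1993. Some properties of smoothed principal components analysis for functional data. Comput. Statist. 8, 1–16.

Reiß, M., Wahl, M., 2020. Nonasymptotic upper bounds for the reconstruction error of PCA. Ann. Statist. 48, 1098–1123.

Silverman, B.W., 1996. Smoothed functional principal components analysis by choice of norm. Ann. Statist. 24, 1–24.

Watson, G.N., 1944. A Treatise on the Theory of Bessel Functions, 2nd ed. Cambridge University Press, Cambridge.

Widom, H., 1963. Asymptotic behavior of the eigenvalues of certain integral equations. Trans. Amer. Math. Soc. 109, 278–295.

Xu, S.-X., 2024. Asymptotics of the finite-temperature sine kernel determinant. arXiv:2403.06722.
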